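\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\title{Undecidability of Exact Probability Bounds for Elliptic Diffusions in a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Differential Dynamic Logic derives bounds on the probability that a stochastic differential equation reaches a target. We prove that no sound effective calculus derives all true non-strict bounds, even for a single autonomous equation with uniformly elliptic noise on a bounded domain. There are a dimension $N$ and a cubic polynomial $\theta$ for which the following problem is $\Pi^0_1$-complete: given a polynomial drift and a polynomial covariance matrix over $\Q$, of arbitrary degree, decide whether the diffusion started at the center of the unit ball of $\R^N$ exits through $\{\theta>0\}$ with probability at most $1/2$. The coefficients can be taken arbitrarily close to those of Brownian motion. In analytic terms, it is undecidable whether the solution of a Dirichlet problem on the ball, for a uniformly elliptic operator with polynomial coefficients and linear boundary data, vanishes at the center. The numbers involved are computable, so the obstruction consists of exact ties. The proof encodes Hilbert's tenth problem in a contracting holomorphic flow, and then evaluates an average of that flow exactly with a diffusion that has noise in every direction.
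\keywords{Stochastic reasoning \and Dynamic logic \and Undecidability \and Dirichlet problem \and Hilbert's tenth problem}
\end{abstract}

\section{Introduction}

A safety requirement for a system that operates under noise is usually a bound on a probability. To establish such bounds in a theorem prover, we need proof rules for stochastic differential equations. We also need to know how far a collection of such rules can go.

Stochastic Differential Dynamic Logic (sDL) was introduced by Platzer~\cite{Pla11}. Roberts, Kopylov and Nogin~\cite{RKN} gave it differential terms, definite descriptions and a uniform substitution calculus. Their calculus has a layer for reasoning in distribution, whose formulas are arithmetic statements about probabilities $P(\phi)$. That layer has one rule for differential equations, based on Doob's inequality, with a conclusion of the form $P(\phi)\le p$. They propose to derive more rules from concentration inequalities and comparison theorems. For ordinary differential equations, the search for better rules led to a complete and decidable calculus for semialgebraic invariants~\cite{PT20}. We ask whether probability bounds admit a complete calculus too.

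If the noise may vanish, they do not, because polynomial differential equations simulate Turing machines~\cite{GCB08}. The real question concerns a bounded domain with noise in every direction. There the evidence has been encouraging. Noise removes several forms of uncomputability from dynamical systems~\cite{Fra99,BGR12}. For finite continuous-time Markov chains, even exact comparisons with a rational threshold are decidable~\cite{ASSB00}. For stochastic differential equations, complete classes of certificates are now known~\cite{KMMS26}. In particular, Xue~\cite{Xue26} shows that polynomial certificates prove lower bounds on reach-avoid probabilities of uniformly elliptic diffusions on regular bounded domains, provided that the bound holds strictly.

We show that no effective method handles the non-strict bounds. Our examples are small polynomial perturbations of Brownian motion. They start at the center of the unit ball and run until they leave it. They have no loops, no switching, no unbounded variable and no variable that is free of noise. The dimension and the target are fixed. Still, the exit probability equals $1/2$ exactly when a given Turing machine does not halt (Theorem~\ref{thm:main}). Consequently no effective supply of further inequalities completes the calculus of~\cite{RKN}. It also follows that the degrees of the certificates for strict bounds have no computable bound.

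The closest undecidability results that we know are those of Richardson~\cite{Ric68}, Adler~\cite{Adl69}, and Denef and Lipshitz~\cite{DL84,DL89}. They concern identities between elementary functions on the line, and properties such as existence or convergence of solutions of differential equations. We take from Denef and Lipshitz the idea of reading Diophantine conditions off Taylor coefficients. Our problem is a zero test for one value of the solution of a linear, well-posed boundary value problem on a compact set.

A simulation by sample paths is of no use here, since an elliptic diffusion follows every path approximately with positive probability. The proof relies on exact cancellation in expectations. First, Jacobi's elliptic functions give a holomorphic germ, computed by a convergent flow, whose diagonal Taylor coefficients are nonnegative and record the solutions of a Diophantine system. Second, we make the flow contracting, so that the germ appears in the solution $F$ of a transport equation. Third, we use the transport equation and the harmonicity of $F$ to build an elliptic operator whose Dirichlet problem evaluates a prescribed weighted average of $F$. This last construction is the main step. Although $F$ is transcendental, the operator has rational coefficients.

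Section~\ref{sec:background} recalls the facts that we use, and Section~\ref{sec:problem} states the main theorem. Section~\ref{sec:flows} gives the encoding by flows. Section~\ref{sec:noise} constructs the diffusion and proves the theorem. Section~\ref{sec:distribution} draws the consequences for proof calculi, and Section~\ref{sec:conclusion} lists what remains open. The supporting proofs are in Appendix~\ref{sec:appendix}.

\section{Background}
\label{sec:background}

\subsection{Diffusions in a Ball}

Let $B$ be the open unit ball of $\R^N$, where $N\ge2$. A \emph{ball diffusion} consists of a symmetric matrix $a$ and a vector $b$ with entries in $\Q[x_1,\dots,x_N]$, such that $a$ is positive definite on $\overline B$. Its process and its generator are
\[
dX=b(X)\,dt+\sigma(X)\,dW,\quad X_0=0,\qquad
\cL=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i ,
\]
where $\sigma$ is the positive square root of $a$. Let $\tau$ be the first time at which $|X|=1$. We use the following standard facts~\cite{GT,Mir70,Bas98}. They hold for all smooth coefficients with $a$ positive definite on $\overline B$.
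\begin{itemize}
\item For smooth $f$ and $h$, the problem $\cL U=-f$ in $B$, $U=h$ on $\partial B$, has a unique classical solution, and it is smooth on $\overline B$.
\item $\Ex\tau<\infty$, and $U(0)=\Ex\,h(X_\tau)+\Ex\int_0^\tau f(X_t)\,dt$. In particular, multiplying $\cL$ by a smooth positive function does not change the law of $X_\tau$.
\item The law of $X_\tau$ has a density on the sphere. Almost surely, $X$ visits the complement of $\overline B$ at times arbitrarily close to $\tau$.
\end{itemize}

\subsection{Elliptic Functions}
\label{sec:elliptic}

The following formulas are classical; see \cite[Chapters 19, 20, 22]{DLMF}. Let $\lambda$ be the square of the Jacobi modulus, and let $K,K'$ be the complete elliptic integrals. Put $c_j=\binom{2j}{j}4^{-j}$, so that $\sum_jc_jt^j=(1-t)^{-1/2}$. The functions
\[
\omega=2K/\pi=\sum_{j\ge0}c_j^2\lambda^j,\qquad q=e^{-\pi K'/K}=\lambda/16+O(\lambda^2)
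\]
are holomorphic at $\lambda=0$. With $\vartheta=\lambda\,d/d\lambda$ and $\cP=\vartheta^2-\lambda(\vartheta+\frac12)^2$,
\begin{equation}\label{eq:modular}
\cP\omega=\cP(\omega\log q)=0,\qquad
\vartheta\log q=\frac1{(1-\lambda)\omega^2},\qquad
\sqrt\omega=\sum_{n\in\mathbb Z}q^{n^2}.
\end{equation}
For $0<q<1$, let $u(\varphi)=\lambda\operatorname{sn}^2(\omega\varphi)$ and $\varphi_0=iK'/\omega$, so that $e^{2i\varphi_0}=q$. Then
\begin{gather}
u'(\varphi)^2=4\omega^2u(1-u)(\lambda-u),\qquad u(\varphi)\,u(\varphi_0-\varphi)=\lambda,\label{eq:sn}\\
\omega^2u(\varphi)=\Omega(q)-8\sum_{n\ge1}\frac{nq^n\cos 2n\varphi}{1-q^{2n}}
\qquad\text{if } qe^{2|\operatorname{Im}\varphi|}<1.\label{eq:fourier}
\end{gather}
Here $\Omega$ is holomorphic at $0$, and $\Omega(0)=0$.

\section{The Threshold Problem}
\label{sec:problem}

Our target is given by the cubic polynomial
\[
\theta=x_1\,(x_5^2+x_6^2+x_7^2+x_8^2)-(x_5^2+x_6^2-x_7^2-x_8^2).
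\]

\begin{theorem}[Exit Probabilities Encode Halting]\label{thm:main}
Let $S\subseteq\N$ be recursively enumerable. There are a dimension $N$ and an algorithm that, given $k\in\N$ and a rational $\delta>0$, produces a ball diffusion in $\R^N$ with the following properties.
\begin{enumerate}
\item All entries of $a-I$ and of $b$ have absolute value less than $\delta$ on $\overline B$.
\item The solution of $\cL U=0$ in $B$, $U=x_1$ on $\partial B$, satisfies $U(0)>0$ if $k\in S$, and $U(0)=0$ if $k\notin S$.
\item $\Pr(\theta(X_\tau)>0)=\frac12+\frac12U(0)$.
\end{enumerate}
\end{theorem}

The degrees of $a$ and $b$ depend on $k$ and $\delta$.

\subsubsection{The Formula}
To express the event in sDL, choose a rational $R_0>1$ such that $a$ is positive definite for $|x|\le R_0$. The entries of $\sigma$ are semialgebraic there, so they are definite descriptions in the sense of~\cite{RKN}. Let $H$ be the formula $|x|^2<1\vee(\theta>0\wedge|x|^2<R_0^2)$, and let
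\begin{equation}\label{eq:formula}
\Phi:=\ang{x:=0}\ang{dx=b\,dt+\sigma\,dW\ \&\ H}\ |x|^2>1 .
\end{equation}
If $\Phi$ holds along a path, then $X_\tau$ satisfies $H$, and so $\theta(X_\tau)>0$. Conversely, if $\theta(X_\tau)>0$, then almost surely a whole interval of stop times witnesses $\Phi$. Hence
\[
P(\Phi)=\Pr(\theta(X_\tau)>0).
\]
This holds when programs may stop at every real time. It also holds for every countable set of stop times that contains the positive rationals. Validity in~\cite{RKN} means truth for all sufficiently large countable sets of stop times. So under either semantics, $P(\Phi)\le p$ is valid exactly when $\Pr(\theta(X_\tau)>0)\le p$.

\section{Diophantine Problems as Limits of Flows}
\label{sec:flows}

\subsection{Flow Germs}

\begin{definition}[Flow Germ]\label{def:germ}
Consider an initial value problem with a parameter $z\in\C^d$,
\[
\frac{d\eta}{ds}=f(s,e^{-s}z,\eta),\qquad \eta(0)=\eta^0\in\Q^l .
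\]
Here $f(s,z,\eta)$ is a vector of polynomials over $\Q$ that vanish when $z=0$, divided by a polynomial in $\Q[z]$ with constant term $1$. The germ at $z=0$ of $G(z)=\lim_{s\to\infty}\eta_1(s)$ is called a \emph{flow germ}.
\end{definition}

For small $z$ and $|\eta-\eta^0|\le1$, the right-hand side is $O(|z|e^{-s/2})$. So the solution exists for all $s\ge0$, stays within $O(|z|)$ of $\eta^0$, and converges uniformly in $z$. Thus $G$ is holomorphic, and $G(0)=\eta_1^0$.

We write $E$ for the Euler vector field of the space at hand, here $\sum_j z_j\partial_{z_j}$. The next two lemmas are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}[Closure]\label{lem:closure}
\begin{enumerate}
\item Coordinates are flow germs. A polynomial over $\Q$ in flow germs is a flow germ. If $G$ is a flow germ, so are $1/G$ when $G(0)\ne0$, $e^G$ when $G(0)=0$, and $G^{-1/2}$ when $G(0)=1$. Each operation is effective and adds one unknown to the given systems.
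\item Let $\mathbf G$ be a vector of holomorphic germs with $\mathbf G(0)$ rational and $E\mathbf G=C(z)\mathbf G$. Suppose that $C$ is a matrix of rational functions over $\Q$, regular at $0$, and that $C(0)$ is nilpotent. Then the entries of $\mathbf G$ are flow germs.
\end{enumerate}
\end{lemma}

\subsection{Squares and Divisibility}

\begin{lemma}[Elliptic Coordinates]\label{lem:coordinates}
There are local coordinates $\alpha(u,v)$, $\beta(u,v)$ at $0\in\C^2$ such that $\alpha/u$ and $\beta/v$ are flow germs that do not vanish at $0$. The logarithmic Jacobian
\[
\frac{uv}{\alpha\beta}\,\det\frac{\partial(\alpha,\beta)}{\partial(u,v)}
\]
is a flow germ. There are also three flow germs in $(u,v)$ whose expansions $\sum\Theta_{ij}\alpha^i\beta^j$ are as follows.
\begin{description}
\item[Free.] $\Theta_{ij}=1$ for all $i,j$.
\item[Square.] $\Theta_{ij}>0$ if $i=j$ is a perfect square, and $\Theta_{ij}=0$ otherwise.
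\item[Divisor.] For $i>j$, we have $\Theta_{ij}>0$ if $2(i-j)$ divides $j$, and $\Theta_{ij}=0$ otherwise.
\end{description}
\end{lemma}

Accordingly, we consider unknowns $\nu\in\N^{2h}$ grouped into $h$ pairs, each labeled free, square or divisor. A square pair $(i,j)$ is \emph{satisfied} if $i=j$ is a square. A divisor pair is satisfied if $i>j$ and $2(i-j)\mid j$. A free pair is always satisfied.

\begin{lemma}[Normal Form]\label{lem:normal}
For each recursively enumerable $S$ there are labeled pairs and a linear system
\begin{equation}\label{eq:linear}
A\nu+c+(k,0,\dots,0)=A'\nu+c',
\end{equation}
with $A,A',c,c'$ over $\N$ and $c\ne0$, with two properties. Every solution in $\N^{2h}$ has $i>j$ in each divisor pair. There is a solution that satisfies all pairs if and only if $k\in S$.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, $S$ is the set of $k$ for which a fixed polynomial equation with parameter $k$ is solvable in $\N$. Introduce an unknown for each subterm. Products can be expressed through squares, and $n^2$ through $(n+1)^2$. What remains are linear equations and conditions $s=m^2$, where a linear equation forces $m\ge1$. We claim that
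\[
s=m^2\iff m\mid s,\quad m+1\mid s+m,\quad\text{and $s$ and $s+2m+1$ are squares.}
\]
(The use of consecutive moduli follows Robinson~\cite{Rob49}.) The forward direction is clear. Conversely, the divisibilities give $s\equiv m^2\pmod{m(m+1)}$, and so $s\ge m^2$. If $s=n^2$ and $s+2m+1$ is a square, then $2m+1\ge2n+1$, and so $s\le m^2$.

Express each condition $m\mid s$ by a new divisor pair with $j=2s$ and $i=j+m$. Express each condition that $s$ is a square by a new square pair with $i=s$. Put all other unknowns in free pairs. Finally, add $1$ to both sides of an equation to ensure $c\ne0$. \qed
\end{proof}

\subsection{Diagonal Coefficients}

Suppose that the variables of a germ are split into two lists of equal length. A \emph{diagonal coefficient} is the Taylor coefficient of a monomial that has the same exponent vector in both lists.

\begin{proposition}[Diagonal Encoding]\label{prop:diagonal}
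Let $S$ be recursively enumerable. From $k$ one can compute a system defining a flow germ $G_k$, with $G_k(0)=0$, whose diagonal coefficients are all nonnegative. One of them is positive if and only if $k\in S$. The numbers $d$ and $l$ of Definition~\ref{def:germ} do not depend on $k$.
\end{proposition}

\begin{proof}
Take the system \eqref{eq:linear}. Let $z=(u_1,v_1,\dots,u_h,v_h)$, and let $\Pi(z)=(\alpha_1,\beta_1,\dots,\alpha_h,\beta_h)$ be given by Lemma~\ref{lem:coordinates} in each pair. Write $\Pi_j=z_j\varrho_j(z)$. Let $J(z)$ be the product of the logarithmic Jacobians. Let $\Theta=\sum_\nu\Theta_\nu\Pi^\nu$ be the product of the germs named by the labels.

Take a second copy $z'$ of $z$, and two variables $t_i,t_i'$ for each equation of \eqref{eq:linear}. With $A_j,A'_j$ the columns of $A,A'$, put
\[
G_k(z,t;z',t')=t_1^k\,t^c\,(t')^{c'}\;\Theta\,J\,
\prod_{j=1}^{2h}\Bigl(1-t^{A_j}(t')^{A'_j}\frac{z'_j}{\varrho_j(z)}\Bigr)^{-1}.
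\]
This is a flow germ by Lemma~\ref{lem:closure}. The factor $t_1^k$ takes one polynomial operation, so $l$ does not depend on $k$.

The coefficient of $(zz')^\nu(tt')^{\nu'}$ is zero unless both sides of \eqref{eq:linear} equal $\nu'$. In that case it is the coefficient of $z^\nu$ in $\Theta J\varrho^{-\nu}$. As in Lagrange--Good inversion~\cite{Good60}, we compute it over a small torus:
\[
\frac1{(2\pi i)^{2h}}\oint\Theta\,\Pi^{-\nu}\,J\prod_j\frac{dz_j}{z_j}
=\frac1{(2\pi i)^{2h}}\oint\Theta\,\Pi^{-\nu}\prod_j\frac{d\Pi_j}{\Pi_j}=\Theta_\nu .
\]
The last step holds because $\varrho_j(0)\ne0$, so the image of the torus is homotopic to a standard torus in the complement of the coordinate hyperplanes. Since $\nu$ solves \eqref{eq:linear}, each divisor pair has $i>j$. Hence $\Theta_\nu\ge0$, with strict inequality exactly when all pairs are satisfied. \qed
\end{proof}

\section{Evaluating a Flow under Noise}
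\label{sec:noise}

\subsection{Contraction}

We first turn the system of a flow germ into a small perturbation of the radial contraction. Let $\eps$ be a parameter and $\xi\in\C^n$. Let $\cO$ be the ring of quotients of polynomials in $\Q[\eps,\xi]$ whose denominator is identically $1$ at $\eps=0$.

\begin{lemma}[Transport Equation]\label{lem:transport}
Let $G$ be a flow germ with $G(0)=0$, and let $\mu$ be a positive integer. Put $n=d+l+2$ and $\xi=(\rho,\chi,Z,Y)\in\C\times\C\times\C^d\times\C^l$. One can compute an integer $M>\mu+2$, a vector $Q\in(\eps\cO)^n$ and a function $g\in\eps\cO$ with the following property.

Let $\eps>0$ be such that, for $|\xi|\le2$, the denominators do not vanish and $|Q|<1$. Then there is a holomorphic function $F$ on $\{|\xi|<2\}$ with
\begin{gather}
\sum_j(Q_j-\xi_j)\,\partial_{\xi_j}F=(\mu+1)F+g,\label{eq:transport}\\
F(\rho,0,Z,0)=\rho^{-\mu-1}\,G\bigl((\eps\rho)^{M-1}Z\bigr)\quad\text{near the origin.}\label{eq:slice}
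\end{gather}
In particular, $F(0)=0$.
\end{lemma}

\begin{proof}
Let $d_0\ge0$ bound the degree of $f$ in $(s,\eta)$, and put $M=d_0+\mu+3$. Every monomial in the numerator of $f$ contains some $z_j$. Hence the entries of
\[
\tilde f=f\Bigl(\frac\chi{\eps\rho},\ (\eps\rho)^{M-1}Z,\ \eta^0+\frac Y\rho\Bigr)
\]
lie in $(\eps\rho)^{\mu+2}\cO$. Define $Q=(0,\ \eps M\rho,\ 0,\ M\rho\tilde f)$ and $g=-M\rho^{-\mu-1}\tilde f_1$.

The field $Q(\xi)-\xi$ points inward on $|\xi|=2$. So its flow $\xi(t)$ exists for all $t\ge0$ and stays in that ball. The integral
\[
F(\xi(0))=-\int_0^\infty e^{-(\mu+1)t}\,g(\xi(t))\,dt
\]
converges uniformly and is holomorphic. Differentiating along the flow gives \eqref{eq:transport}.

Start the flow at a small point $(\rho_0,0,Z_0,0)$ with $\rho_0\ne0$, and put $z=(\eps\rho_0)^{M-1}Z_0$. Then
\[
\rho=e^{-t}\rho_0,\qquad \chi/(\eps\rho)=Mt,\qquad (\eps\rho)^{M-1}Z=e^{-Mt}z .
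\]
So $\eta=\eta^0+Y/\rho$ satisfies $d\eta/dt=M\tilde f$, which is the system for $G$ in the time $s=Mt$. Therefore
\[
F(\xi(0))=\rho_0^{-\mu-1}\int_0^\infty\frac{d\eta_1}{dt}\,dt=\rho_0^{-\mu-1}G(z).
\]
This proves \eqref{eq:slice}, and $F(0)=0$ follows because $M-1>\mu+1$. \qed
\end{proof}

\subsection{The Operator}
\label{sec:operator}

Put $N=2n+8$ and $\mu=N/2+1$. We write $x=(y,\zeta,\xi)\in\R^4\times\R^4\times\C^n=\R^N$ and $r=|x|$. Regard $Q$ as a real vector field in the $\xi$ directions, and let $V=Q-E$, where $E$ is now the Euler field of $\R^N$. Vector fields act on functions by differentiation. In this subsection $F$ and $g$ stand for their real parts. So $F$ is harmonic, and $VF=(\mu+1)F+g$.

Let $\cR$ be the ring of rational functions over $\Q$ in $\eps$, $\re\xi$, $\operatorname{Im}\xi$, $|y|^2$ and $|\zeta|^2$ whose denominator has no zero on $\overline B$ when $\eps=0$. It is closed under $Q$ and $V$. Elements of $\eps\cR$ tend to zero uniformly on $\overline B$ as $\eps\to0$. Define
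\[
\psi=1-r^4,\qquad p=V\psi+\mu\psi,\qquad m=r^{2-N}-1 .
\]
At $\eps=0$ we have $p=4r^4+\mu\psi\ge4$ on $\overline B$, so $p$ is a unit of $\cR$. Up to a positive factor, $m$ is the Green function of the Laplacian on $B$ with pole at the center.

The function $F_*=y_2F$ is harmonic and satisfies $VF_*=\mu F_*+y_2g$. We use two identities for the product $\psi F_*$, which vanishes on the sphere:
\begin{align}
\Delta(\psi F_*)&=-8r^2(\mu F_*+EF_*)=8r^2(y_2g-QF_*),\label{eq:laplace}\\
p^{-1}V(\psi F_*)&=F_*+y_2\psi g/p.\label{eq:recover}
\end{align}
The first follows from $\nabla\psi=-4r^2x$ and $\Delta\psi=-8\mu r^2$; it is the computation behind Almansi's expansion~\cite{Alm99}. The second is the product rule. It recovers $F_*$ from $\psi F_*$, up to a rational term, \emph{without dividing by $\psi$}. We can therefore cancel the term $QF_*$ in \eqref{eq:laplace} by an operator that is regular up to the boundary.

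We put this operator in divergence form, so that it leaves the Green function at the center unchanged. The next lemma, proved in Appendix~\ref{sec:appendix}, shows that this can be done with regular coefficients.

\begin{lemma}[Boundary Correction]\label{lem:boundary}
One can compute $h\in\eps\cR$ such that the vector field $D=r^2(8Q+hV)$ and the function $\ell=m^{-1}\dv(mD)$ satisfy
\[
\gamma:=\ell+\mu r^2h\in\eps\psi\cR .
\]
In particular, $\ell\in\eps\cR$.
\end{lemma}

Define
\begin{equation}\label{eq:L0}
L_0U=\Delta U+m^{-1}\dv\bigl(m\,(p^{-1}VU)\,D\bigr)=\Delta U+(D+\ell)(p^{-1}VU).
\end{equation}
For $e\in\cR$ we have $D(y_je)=y_j(De-r^2he)$. Moreover,
\[
(D+\ell)F_*=8r^2QF_*+\gamma F_*+r^2h\,y_2g .
\]
Together with \eqref{eq:laplace} and \eqref{eq:recover}, this gives computable $e_1,e_2\in\eps\cR$ such that
\begin{equation}\label{eq:remainders}
L_0\,y_1=y_1e_1,\qquad L_0(\psi F_*)=\gamma F_*+y_2e_2 .
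\end{equation}

We remove these remainders with rotations in $y$. Let $R_{ij}=y_i\partial_{y_j}-y_j\partial_{y_i}$. For each pair of indices, fix one of the operators
\[
T_{ij}=R_{ii'}R_{i'j}\quad(i\ne j),\qquad
T_{ii}=\tfrac12\bigl(R_{i'i''}^2-R_{ii'}^2-R_{ii''}^2\bigr),
\]
where $i,i',j$ are distinct in the first formula, and $i,i',i''$ in the second. Direct evaluation shows that $T_{ij}$ sends $y_j$ to $y_i$ and the other three coordinates of $y$ to $0$. It annihilates every smooth function that is invariant under rotations of $y$, and it commutes with multiplication by such a function. Given a weight $w\in\eps\cR$, define
\begin{equation}\label{eq:L}
L=L_0-e_1T_{11}-e_2T_{21}-\frac\gamma\psi\,T_{22}+w\sum_{i=1}^4y_iT_{i2}.
\end{equation}

The operators $L_0$ and $L$ are real, have order two, and annihilate constants. Their coefficients are rational functions that converge uniformly on $\overline B$ to those of $\Delta$ as $\eps\to0$. Both commute with rotations of $\zeta$, and $L_0$ also commutes with rotations of $y$.

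Call $\eps>0$ \emph{admissible} if it meets the condition of Lemma~\ref{lem:transport}, none of the finitely many denominators used above vanishes on $\overline B$, and the second-order coefficient matrices of $L_0$ and $L$ are positive definite on $\overline B$. All sufficiently small $\eps>0$ are admissible.

\begin{proposition}[Exact Evaluation]\label{prop:evaluation}
Let $\eps$ be admissible. The solution of $LU=0$ in $B$, $U=y_1$ on $\partial B$, satisfies
\[
U(0)=\frac1{(N-2)|\partial B|}\int_B w\,F\;m\,\psi\,|y|^2\,dx .
\]
\end{proposition}

\begin{proof}
Let $U_1=y_1+y_2\psi F$. Then $T_{i1}U_1=y_i$ and $T_{i2}U_1=y_i\psi F$. By \eqref{eq:remainders} and \eqref{eq:L},
\[
LU_1=w|y|^2\psi F .
\]
Let $U_2$ solve $L_0U_2=-w|y|^2\psi F$ with zero boundary values. The operator and the right-hand side are invariant under rotations of $y$. By uniqueness, so is $U_2$. Hence every $T_{ij}$ annihilates $U_2$, and $LU_2=L_0U_2$. It follows that $U=U_1+U_2$, and so $U(0)=U_2(0)$.

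Multiply \eqref{eq:L0}, applied to $U_2$, by $m$ and integrate over $B$. The divergence term contributes nothing. Its flux through $\partial B$ vanishes because $m$ does. Its flux through a small sphere around the origin tends to zero because $|mD|=O(r^{4-N})$. By Green's formula,
\[
\int_Bm\,L_0U_2\,dx=\int_Bm\,\Delta U_2\,dx=-(N-2)|\partial B|\,U_2(0).
\]
Substituting the equation for $U_2$ proves the claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $G_k$ from Proposition~\ref{prop:diagonal}. The numbers $n=d+l+2$, $N=2n+8$ and $\mu=N/2+1$ do not depend on $k$. Apply Lemma~\ref{lem:transport}, and let $F$ again denote the holomorphic function. Split $Z=(Z',Z'')$ according to the two lists of variables of $G_k$, and choose
\[
\kappa(\xi)=\frac1{1-\rho/2}\prod_j\frac1{1-Z'_jZ''_j},\qquad w=\eps\re\kappa .
\]
On $\overline B$ we have $|Z'_jZ''_j|\le\frac12$, so $w\in\eps\cR$.

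\paragraph{The coefficients.}
Form $L$ by \eqref{eq:L}. Try $\eps=\frac12,\frac14,\dots$ until $\eps$ is admissible and the generator $\frac12L$ satisfies the bounds of property~1. These conditions are sentences of real arithmetic, so they are decidable, and the search ends. Let $P_1$ be a common denominator of the coefficients with no zero on $\overline B$. By Weierstrass approximation, there are polynomials $P_2$ over $\Q$ with $P_1P_2$ arbitrarily close to $1$ on $\overline B$. Search for one such that $P_1P_2>0$ on $\overline B$ and $\cL=\frac12P_1P_2L$ still satisfies property~1. This is the required ball diffusion. It has the same harmonic functions and the same exit law as $\frac12L$.

\paragraph{The sign of $U(0)$.}
The measure $\Lambda=m\psi|y|^2dx$ on $B$ is finite, and its density is positive almost everywhere. It is invariant under rotation of each complex coordinate $\xi_j$. So distinct monomials $\xi^\nu$ are orthogonal, and $\int\kappa F\,d\Lambda=\kappa(0)F(0)\Lambda(B)=0$. The Taylor series of $\kappa$ and $F$ converge uniformly on $\overline B$. Therefore
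\[
\int\re\kappa\,\re F\,d\Lambda=\frac12\sum_\nu\kappa_\nu\,\re F_\nu\int|\xi^\nu|^2\,d\Lambda .
\]
The coefficient $\kappa_\nu$ is positive when $\xi^\nu$ is a power of $\rho$ times a monomial in the products $Z'_jZ''_j$. Otherwise it is zero. By \eqref{eq:slice}, the coefficients of $F$ at these monomials are zeros and positive multiples of the diagonal coefficients of $G_k$. Each nonzero diagonal coefficient occurs. Property~2 now follows from Propositions~\ref{prop:diagonal} and~\ref{prop:evaluation}.

\paragraph{The probability.}
The exit law has a density and is invariant under rotations of $\zeta=(x_5,\dots,x_8)$. So at the exit point, $\zeta/|\zeta|$ is uniform on the $3$-sphere and independent of $x_1=y_1$. Consequently
\[
\Xi=(x_5^2+x_6^2-x_7^2-x_8^2)/|\zeta|^2
\]
is uniform on $[-1,1]$ and independent of $x_1$. Almost surely $\theta>0$ is equivalent to $\Xi<x_1$. This event has probability $\frac12+\frac12\Ex\,x_1=\frac12+\frac12U(0)$. \qed

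\section{Consequences for Reasoning in Distribution}
\label{sec:distribution}

Strict bounds always have supermartingale proofs. The following statement is a variant of the converse theorem in~\cite{Xue26}, and we claim no novelty for it. A proof is in Appendix~\ref{sec:appendix}.

\begin{proposition}[Strict Bounds]\label{prop:strict}
Consider a ball diffusion, a polynomial $\theta'$ that does not vanish identically on $\partial B$, and $p\in\Q$. Then $\Pr(\theta'(X_\tau)>0)<p$ if and only if there is a polynomial $v$ over $\Q$ with
\[
\cL v\le0\text{ on }\overline B,\quad v\ge0\text{ on }\partial B,\quad
v\ge1\text{ on }\partial B\cap\{\theta'\ge0\},\quad v(0)<p .
\]
\end{proposition}

Apply this to $\theta$ and to $-\theta$. The strict upper bounds and the strict lower bounds for $P(\Phi)$ are then both recursively enumerable. So $P(\Phi)$ is a computable real number, uniformly in $a$ and $b$. From now on let $S$ be the halting set, and let $N$ be given by Theorem~\ref{thm:main}.

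\begin{corollary}[Undecidability]
For ball diffusions in $\R^N$, each of the problems $P(\Phi)\le\frac12$ and $P(\Phi)=\frac12$ is $\Pi^0_1$-complete. For each rational $\delta>0$, this remains true for the diffusions that satisfy property~1 of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The complements are recursively enumerable by Proposition~\ref{prop:strict}. Theorem~\ref{thm:main} reduces the complement of $S$ to both problems. \qed
\end{proof}

\begin{corollary}[Incompleteness]
No sound calculus with a recursively enumerable set of theorems derives every valid formula $P(\Phi)\le\frac12$ with $\Phi$ of the form \eqref{eq:formula}.
\end{corollary}

\begin{proof}
Such a calculus would enumerate the complement of $S$. \qed
\end{proof}

The theorem also limits methods that are complete for strict bounds.

\begin{corollary}[No Effective Bounds]
For ball diffusions in $\R^N$, no computable function of $(a,b)$ gives a positive rational lower bound for $|P(\Phi)-\frac12|$ whenever this number is nonzero. Likewise, no total computable function of $(a,b)$ bounds the least degree of a certificate for $\Pr(\theta(X_\tau)<0)<\frac12$ whenever one exists.
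\end{corollary}

\begin{proof}
Given a total computable lower bound of the first kind, we could decide $P(\Phi)=\frac12$ by approximating $P(\Phi)$. Given a degree bound, the existence of a certificate with real coefficients would be a sentence of real arithmetic, and would decide $P(\Phi)>\frac12$. \qed
\end{proof}

So far the covariance $a=\sigma\sigma^{T}$ has been polynomial. We can require this of $\sigma$ itself, if we allow more Brownian motions than state variables and drop property~1. The proof is in Appendix~\ref{sec:appendix}.

\begin{corollary}[Polynomial Noise Coefficients]\label{cor:sigma}
Properties 2 and 3 of Theorem~\ref{thm:main} can be achieved with $a=\sigma\sigma^T$, where $\sigma$ is a rectangular matrix of polynomials over $\Q$, computed from $k$, that has rank $N$ on $\overline B$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

For ball diffusions, strict bounds on exit probabilities always have polynomial supermartingale proofs. Non-strict bounds have no complete effective calculus. Neither compactness nor noise in every direction removes the obstruction, and it is present arbitrarily close to Brownian motion. An implementation of sDL can therefore aim at completeness for strict bounds on such diffusions, but every implementation will miss some true bounds that hold with equality.

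\subsection{Future Work}

Our construction uses a large fixed dimension and unbounded degree. The problem in the plane, and the problem for bounded degree, remain open. We perturb the covariance as well as the drift, so the theorem does not cover $a=I$. It also concerns the exit from the ball, and says nothing about a fixed time horizon. Finally, it would be useful to identify classes of diffusions for which all exact ties come from symmetries that a calculus can express.

\appendix
\section{Proofs}
\label{sec:appendix}

\begin{proof}[Lemma~\ref{lem:closure}]
The coordinate $z_j$ is defined by $\eta'=e^{-s}z_j$, $\eta(0)=0$. Systems for several germs can be placed side by side over a common denominator. For a polynomial $P$, add an unknown $\hat\eta$ with $\hat\eta'=\nabla P(\eta)\cdot f$ and $\hat\eta(0)=P(\eta^0)$. For $1/G$, $e^G$ and $G^{-1/2}$, add respectively
\[
\hat\eta'=-\hat\eta^2f_1,\qquad \hat\eta'=\hat\eta f_1,\qquad \hat\eta'=-\tfrac12\hat\eta^3f_1,
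\]
with initial values $1/G(0)$, $1$ and $1$. For small $z$, the component $\eta_1$ stays near $G(0)$. So $\hat\eta$ equals the intended function of $\eta_1$ at all times.

For the second part, put $C_0=C(0)$. Evaluating the equation at $0$ gives $C_0\mathbf G(0)=0$. Consider the matrix system
\[
P'=P\,e^{sC_0}\bigl(C(e^{-s}z)-C_0\bigr)e^{-sC_0},\qquad P(0)=I .
\]
Since $C_0$ is nilpotent, $e^{\pm sC_0}$ are polynomial in $s$. So the system has the form required by Definition~\ref{def:germ}. Differentiation shows that $P(s)e^{sC_0}\mathbf G(e^{-s}z)$ is constant in $s$. Also,
\[
e^{sC_0}\mathbf G(e^{-s}z)=\mathbf G(0)+e^{sC_0}O(e^{-s})\longrightarrow\mathbf G(0).
\]
Hence $\mathbf G(z)=P(\infty)\mathbf G(0)$, whose entries are rational linear combinations of flow germs. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:coordinates}]
We use the notation of Section~\ref{sec:elliptic}.

\paragraph{The coordinates.}
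Put $\alpha=qe^{-2i\varphi}$ and $\beta=e^{2i\varphi}$, so that $q=\alpha\beta$. Then \eqref{eq:fourier} reads
\begin{equation}\label{eq:lambert}
-\omega^2u=-\Omega(q)+4\sum_{n\ge1}\frac{n\,(\alpha^n+(q\beta)^n)}{1-q^{2n}} .
\end{equation}
This defines $u$ as a holomorphic germ in $(\alpha,\beta)$ with linear part $-4\alpha$. Let $v(\alpha,\beta)=u(\beta,\alpha)$. The identities \eqref{eq:sn} hold on the real hypersurface $\alpha\beta>0$, so they hold for these germs.

The reflection $\varphi\mapsto\varphi_0-\varphi$ exchanges $\alpha$ and $\beta$. Hence $uv=\lambda=16\alpha\beta(1+O(q))$. Since $\alpha$ does not divide $v$, it divides $u$, and $u/\alpha$ has the value $-4$ at the origin. The same holds for $v/\beta$. So $(u,v)$ are local coordinates too, and from now on we regard everything as a function of $(u,v)$.

Put $\partial=u\partial_u-v\partial_v$ and
\[
\Upsilon=\bigl((1-u)(1-v)\bigr)^{-1/2}=\sum_{i,j}c_ic_ju^iv^j .
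\]
The field $\alpha\partial_\alpha-\beta\partial_\beta$ equals $\frac i2\partial_\varphi$ and annihilates $\lambda$. By \eqref{eq:sn} and $\lambda-u=-u(1-v)$, it sends $\log u$ to $\pm\omega/\Upsilon$. The value at the origin shows that the sign is positive. So this field equals $(\omega/\Upsilon)\partial$, and
\begin{equation}\label{eq:dlog}
\partial\log\alpha=\Upsilon/\omega .
\end{equation}
By \eqref{eq:modular} and \eqref{eq:dlog},
\[
d\log\alpha\wedge d\log\beta=d\log\alpha\wedge d\log q
=\frac{\Upsilon}{(1-\lambda)\omega^3}\,d\log u\wedge d\log v .
\]
So the logarithmic Jacobian is $\Upsilon/((1-\lambda)\omega^3)$.

\paragraph{A linear equation.}
Let $\Psi=\omega\log(-4\alpha/u)$, with $\Psi(0)=0$. By \eqref{eq:dlog}, $\partial\Psi=\Upsilon-\omega$. So for $i\ne j$, the coefficient of $u^iv^j$ in $\Psi$ is $c_ic_j/(i-j)$. Since
\[
\Psi(u,v)+\Psi(v,u)=\omega\log(16q/\lambda),
\]
the terms of $\Psi$ with $i=j$ sum to $\frac12\omega\log(16q/\lambda)$.

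Extend $\vartheta$ to all germs as $v\partial_v$, and extend $\cP$ accordingly. We claim that
\begin{equation}\label{eq:pf}
\cP\Psi=-(1-u)\,\vartheta\Upsilon .
\end{equation}
With $c_{-1}=0$, the coefficient of $u^iv^j$ on the right is $jc_j(c_{i-1}-c_i)$. For $i\ne j$, the coefficient on the left is
\[
\frac{j^2c_ic_j-(j-\frac12)^2c_{i-1}c_{j-1}}{i-j}=jc_j(c_{i-1}-c_i),
\]
where we used the recurrence $jc_j=(j-\frac12)c_{j-1}$ for both $i$ and $j$. For the terms with $i=j$, \eqref{eq:modular} gives
\[
\cP\bigl(\tfrac12\omega\log(16q/\lambda)\bigr)=-\tfrac12\cP(\omega\log\lambda)=\tfrac12\lambda\omega-(1-\lambda)\vartheta\omega .
\]
The coefficient of $\lambda^j$ here is $(j-\frac12)c_{j-1}^2-jc_j^2=jc_j(c_{j-1}-c_j)$. This proves \eqref{eq:pf}.

Now $E=\partial+2\vartheta$ and $\cP=(1-\lambda)\vartheta^2-\lambda\vartheta-\lambda/4$. Therefore
\begin{align*}
E\Psi&=2\vartheta\Psi-\omega+\Upsilon,\\
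E\vartheta\Psi&=\frac{2\lambda(\vartheta\Psi+\Psi/4)-2(1-u)\vartheta\Upsilon}{1-\lambda}-\vartheta\omega+\vartheta\Upsilon,\\
E\omega&=2\vartheta\omega,\qquad
E\vartheta\omega=\frac{2\lambda(\vartheta\omega+\omega/4)}{1-\lambda},\\
E\Upsilon&=\frac12\Bigl(\frac u{1-u}+\frac v{1-v}\Bigr)\Upsilon,
\end{align*}
where $\vartheta\Upsilon=v\Upsilon/(2(1-v))$. This is a linear system for $(\Psi,\vartheta\Psi,\omega,\vartheta\omega,\Upsilon)$. Its matrix is rational, regular at the origin, and strictly upper triangular there. The value of the vector at the origin is $(0,0,1,0,1)$. By Lemma~\ref{lem:closure}, its entries are flow germs. So are
\[
\alpha/u=-\tfrac14e^{\Psi(u,v)/\omega},\qquad \beta/v=-\tfrac14e^{\Psi(v,u)/\omega},
\]
and the logarithmic Jacobian.

\paragraph{The three germs.}
For the free germ take $1/((1-\alpha)(1-\beta))$. For the square germ take $\omega\cdot\omega^{-1/2}=\sum_{n\in\mathbb Z}(\alpha\beta)^{n^2}$. For the divisor germ take $-\omega^2u$. By \eqref{eq:lambert}, its terms with $i>j$ are exactly $4n\,\alpha^{n+2nn'}\beta^{2nn'}$, for $n\ge1$ and $n'\ge0$. \qed
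\end{proof}

\begin{proof}[Lemma~\ref{lem:boundary}]
Since $N$ is even, $m_1=(1-r^{N-2})/(1-r^4)$ is a unit of $\cR$, and $m=\psi\,r^{2-N}m_1$. For $A\in\{Q,V\}$ and $e\in\cR$,
\[
m^{-1}\dv(mr^2eA)=\frac{r^2e\,A\psi}\psi+\dv(r^2eA)+\frac{r^2e\,Am_1}{m_1}+(2-N)\,e\,(A\cdot x).
\]
The last three terms belong to $\cR$. Put
\[
\gamma_0=8m^{-1}\dv(mr^2Q),\qquad \Gamma(e)=m^{-1}\dv(mr^2eV)+\mu r^2e .
\]
Then $\gamma=\gamma_0+\Gamma(h)$ and $\psi\gamma_0\in\eps\cR$. The map $\Gamma$ is additive and commutes with multiplication by $\eps$.

Since $1-r^2=\psi/(1+r^2)$, we have $r^2V\psi\equiv p$ modulo $\psi\cR$. Also $\Gamma(\psi e)=\psi\Gamma(e)+r^2e\,V\psi$. Hence, for $e\in\eps\cR$,
\[
\Gamma(e)-pe/\psi\in\eps\cR,\qquad \Gamma(\psi e)-2pe\in\eps\psi\cR .
\]
Take $h_0=-\psi\gamma_0/p$. The first relation gives $\gamma_1:=\gamma_0+\Gamma(h_0)\in\eps\cR$. Take $h_1=-\psi\gamma_1/(2p)$. The second gives $\gamma_1+\Gamma(h_1)\in\eps\psi\cR$. So $h=h_0+h_1$ has the required property. \qed
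\end{proof}

\begin{proof}[Proposition~\ref{prop:strict}]
If $v$ is a certificate, even one with real coefficients, then
\[
\Pr(\theta'(X_\tau)>0)\le\Ex\,v(X_\tau)\le v(0)<p .
\]
For the converse, note that the zero set of $\theta'$ is a null subset of the sphere. So the closed set $\partial B\cap\{\theta'\ge0\}$ has exit probability less than $p$. Choose a smooth function $h$ on the sphere, strictly larger than the indicator of this set, with $\Ex\,h(X_\tau)<p$. For small $c>0$, the solution of $\cL U=-c$ with boundary values $h$ has $U(0)=\Ex\,h(X_\tau)+c\,\Ex\tau<p$. It satisfies all four conditions strictly. So does every polynomial over $\Q$ that is close enough to $U$ in $C^2(\overline B)$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:sigma}]
Apply Theorem~\ref{thm:main} with $\delta=1/(4N)$. Let $\mathbf e_i$ be the standard basis vectors, and write $[v]=vv^T$. Then
\begin{multline*}
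a=\sum_{i<j}\Bigl(\bigl(\delta+\tfrac12a_{ij}\bigr)[\mathbf e_i+\mathbf e_j]+\bigl(\delta-\tfrac12a_{ij}\bigr)[\mathbf e_i-\mathbf e_j]\Bigr)\\
+\sum_i\bigl(a_{ii}-2(N-1)\delta\bigr)[\mathbf e_i].
\end{multline*}
The scalar weights are polynomials that are positive on $\overline B$. Choose a rational $c\in(0,1)$ so close to $1$ that they remain positive for $|x|^2\le R^2:=(1+c)^2/(4c)$.

A polynomial over $\Q$ that is positive on this ball has the form $s_0+s_1(R^2-|x|^2)$, where $s_0$ and $s_1$ are sums of squares in $\Q[x]$. This is Schm\"udgen's theorem in the rational form due to Powers~\cite{Pow11}. Such representations of the weights can be found by search.

The map $\phi(x)=(1+c)x/(1+c|x|^2)$ is a diffeomorphism of $\overline B$. It fixes the center and every point of the sphere, and
\[
R^2-|\phi(x)|^2=R^2\Bigl(\frac{1-c|x|^2}{1+c|x|^2}\Bigr)^2 .
\]
Every positive rational is a sum of rational squares. So each weight, composed with $\phi$, is a sum of squares of rational functions over $\Q$ that are regular on $\overline B$. Thus $a\circ\phi=\sigma_1\sigma_1^T$ for a rectangular matrix $\sigma_1$ of such functions.

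The process $\phi^{-1}(X)$ has the same starting point and the same exit point as $X$. Its drift is rational, and its covariance is $\sigma_2\sigma_2^T$, where $\sigma_2=(\phi')^{-1}\sigma_1$ and $\phi'$ is the Jacobian matrix. Let $P$ be a common denominator of this drift and of $\sigma_2$, with no zero on $\overline B$. Multiplying the generator by $P^2$ preserves the exit law. It gives a polynomial drift and the polynomial matrix $\sigma=P\sigma_2$, which has rank $N$ on $\overline B$. \qed
\end{proof}

\end{document}
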